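# Convergence of Chaotic Asynchronous Relaxation with Few Retained States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strikwerda showed that the Chazan–Miranker condition $\rho(|B|)<1$ remains necessary for the convergence of chaotic relaxation when every update reads a single earlier state. We study what remains of this theorem when at most $k$ earlier states are retained at a time, the delays being bounded but otherwise arbitrary. For real $N$ by $N$ matrices with $N\ge3$, the condition is necessary if and only if $k\ge 2N-1$. For $3\le k\le 2N$, the supremum of $\rho(|B|)$ over the matrices for which all such iterations converge is of order $\log(4N/k)$. Scaled Hadamard matrices attain this order when $N/k$ is large.

## 1. Introduction.

Chazan and Miranker [6] proved that all chaotic relaxations of a linear system with iteration matrix $B$ converge exactly when $\rho(|B|)<1$. Their nonconvergent process combines components taken from different moments of the computation. Strikwerda [11] showed that forbidding this does not help. The condition is still necessary when each update uses a state that was actually present in a global memory.

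Strikwerda's process uses a great deal of memory. For each row of $B$ it prepares two states, one with the signs of that row and one with the opposite signs, and it keeps them for later use. A machine will usually have far fewer states available. If each of $k$ processors works from one private copy of the global memory, taken atomically, then at most $k$ earlier states exist at any moment, however slow the processors are. We ask whether the theorem can be extended to such machines, and by how much it fails when it cannot.

Su, Bhaya, Kaszkurewicz and Kozyakin [12] gave another strengthening of the necessity part of the Chazan–Miranker theorem, and the general theory is described in [4] and [7]. For positive definite systems, Avron, Druinsky and Gupta [3] and Carson and Ma [5] prove convergence in expectation without assuming $\rho(|B|)<1$. They choose the updates at random and restrict the relaxation parameter in terms of the delay. Here the order of the updates is arbitrary and the bound on the delay may be as large as one likes. To our knowledge the dependence on the number of retained states has not been studied before.

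We prove two results for real $N$ by $N$ matrices. First, for $3\le k\le 2N$, convergence of all processes with $k$ retained states forces $\rho(|B|)=O(\log(4N/k))$, and examples show that this order is best possible. Second, for $N\ge3$, Strikwerda's theorem holds with $2N-1$ retained states and is false with $2N-2$.

The model and the theorems are stated in Section 2. The proofs occupy Sections 3 and 4. Section 5 discusses the time that divergence requires and the cases left open.

## 2. Chaotic Relaxation with Retained States.

Let $B$ be a real $N$ by $N$ matrix, and consider the system
$$(I-B)x=d. \tag{2.1}$$
We write $\rho$ for the spectral radius. Absolute values and inequalities for vectors and matrices are taken entry by entry. The Euclidean norm is $\|x\|$, and $\|x\|_1$ and $\|x\|_\infty$ have their usual meanings. The unit vectors are $e_m$, and $\mathbf 1$ is the vector of ones. For a set $S$ of components, $\#S$ is its size and $P_S$ is the coordinate projection onto $S$.

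A process is given by an initial vector $x^0$, an update function $u$ and a shift function $s$. Step $\nu$ takes $x^\nu$ to $x^{\nu+1}$ by setting
$$x^{\nu+1}_\ell=\sum_{m=1}^N b_{\ell m}\,x_m^{\nu-s(\nu,m)}+d_\ell\qquad\text{for }\ell=u(\nu), \tag{2.2}$$
and leaves the other components unchanged. The conditions used in [11] are these.

**Condition 1.** Every component is updated infinitely often.

**Condition 2.** For some integer $\bar s$, which may depend on the process, $0\le s(\nu,m)\le\min(\nu,\bar s)$.

**Condition 3.** The shift $s(\nu,m)=s(\nu)$ is the same for all $m$.

**Theorem 2.1** ([6], [11]). *If $\rho(|B|)<1$, every process satisfying Conditions 1 and 2 converges to the solution of (2.1). If $\rho(|B|)\ge1$, some process with $d=0$ satisfying Conditions 1, 2 and 3 does not tend to zero.*

Under Condition 3, step $\nu$ reads the single state $x^{r(\nu)}$, where $r(\nu)=\nu-s(\nu)$. If $s(\nu)>0$, this state must be copied before it is overwritten and kept until step $\nu$. The states that must be kept during step $t$ are therefore those with indices in
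$$K(t)=\{\,r(\nu):\ s(\nu)>0,\ \ r(\nu)\le t\le\nu\,\}.$$

**Condition 4.** $\#K(t)\le k$ for every $t$.

Equivalently, the process can be run with $k$ *registers*. Between steps the current state may be saved in any register, and each update reads either the current state or a register. Indeed, on such a machine every state indexed by $K(t)$ occupies a register during step $t$. Conversely, under Condition 4 we can save each state that will be needed and free its register after its last use. The Gauss–Seidel method needs no register and the Jacobi method needs one.

We call $B$ *$k$-convergent* if, for $d=0$, every process satisfying Conditions 1–4 tends to zero. For $k\ge1$ the Jacobi method then converges, so $\rho(B)<1$ and $I-B$ is nonsingular. Subtracting the solution of (2.1) gives convergence for every $d$, and so we take $d=0$ from now on. Put
$$R(N,k)=\sup\{\rho(|B|):\ B\in\mathbb R^{N\times N}\text{ is $k$-convergent}\}.$$
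Theorem 2.1 gives $R(N,k)\ge1$.

Recall that a Hadamard matrix $H$ of order $N$ has entries $\pm1$ and satisfies $H^TH=NI$. One exists whenever $N$ is a power of two. Our first result determines $R(N,k)$ up to a constant factor.

**Theorem 2.2.**

*(a) Let $N$ be a power of two and $H$ a Hadamard matrix of order $N$. Suppose that $k\ge1$, $\lambda\ge2$ and*
$$4\lambda^2e^{\lambda}\bigl(\sqrt k+\log_2(2N)\bigr)\le\sqrt N. \tag{2.3}$$
*Then $B=(\lambda/N)H$ is $k$-convergent, although $\rho(|B|)=\lambda$.*

*(b) If $3\le k\le 2N$, every $k$-convergent real $N$ by $N$ matrix satisfies*
$$\rho(|B|)<27+3\log_2(N/k).$$

*(c) There are absolute constants $c_1,c_2>0$ such that*
$$c_1\log(4N/k)\le R(N,k)\le c_2\log(4N/k)\qquad\text{for }3\le k\le2N.$$

Our second result gives the exact number of states that Theorem 2.1 needs.

**Theorem 2.3.** *Let $N\ge3$. If $k\ge 2N-1$, a real $N$ by $N$ matrix is $k$-convergent if and only if $\rho(|B|)<1$. On the other hand, the matrix $B=(2I-\mathbf 1\mathbf 1^T)/N$ has $\rho(|B|)=1$ and is $(2N-2)$-convergent.*

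## 3. Proof of Theorem 2.2.

We begin with the convergent example. Let $B=(\lambda/N)H$ with $N$ a power of two, and fix a process satisfying Conditions 1–4. Put
$$\kappa=\sqrt k+\log_2(2N),\qquad F(a,t)=\{u(\nu):a\le\nu<t\},\qquad \mu(a,t)=\sum_{m\in F(a,t)}|x^t_m|.$$
Thus $\mu(a,t)$ measures the part of $x^t$ written since time $a$. The first lemma shows that the information present at time $a$ contributes little to this part. Its dyadic decomposition is the one used for the Rademacher–Menshov inequality; see [9].

**Lemma 3.1.** *Let $\bar s\le a<b\le t$ and $G=F(a,t)\setminus F(b,t)$. Suppose that $\|x^\tau\|_\infty\le M$ for $a-\bar s\le\tau\le a$, and that $\mu(a,\tau)\le Y$ for $a\le\tau<b$. Then*
$$\mu(a,t)-\mu(b,t)\le\frac{\lambda\,\#G}{N}\,Y+\lambda\kappa\sqrt{\#G}\,M.$$

**Proof.**

The left side equals $\sum_{\ell\in G}|x^t_\ell|$. For $\ell\in G$, the last update of $\ell$ before time $t$ occurs at a step in $[a,b)$. Hence $x_\ell^t=(Bx^\tau)_\ell$, where either $\tau\in K(a)$ or $a\le\tau<b$. In the second case
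$$x^\tau=P_{F(a,\tau)}x^\tau+(I-P_{F(a,\tau)})x^a .$$
In both cases $|x^t_\ell|\le\lambda Y/N+f_\ell+f'_\ell$, where
$$f_\ell=\Bigl(\sum_{\tau\in K(a)}(Bx^\tau)_\ell^2\Bigr)^{1/2},\qquad f'_\ell=\max_{a\le\tau<b}\bigl|\bigl(B(I-P_{F(a,\tau)})x^a\bigr)_\ell\bigr| .$$
Since $\|By\|=\lambda\|y\|/\sqrt N\le\lambda\|y\|_\infty$ for every $y$, Condition 4 gives $\|f\|\le\lambda\sqrt k\,M$.

The complements of the sets $F(a,\tau)$ are nested, so we can list the components in an order that makes each complement an initial segment. An initial segment is a disjoint union of dyadic blocks, with at most one block of each length $1,2,4,\dots,N$. As $D$ runs over the blocks of one length, the vector with entries $\bigl(\sum_D(BP_Dx^a)_\ell^2\bigr)^{1/2}$ has norm $\lambda\|x^a\|/\sqrt N\le\lambda M$. Adding over the lengths gives $\|f'\|\le\lambda M\log_2(2N)$.

Thus $\|f+f'\|\le\lambda\kappa M$, and the Cauchy–Schwarz inequality on $G$ proves the lemma. ∎

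**Proof of Theorem 2.2(a).**

Let $J$ be the power of two with $\lambda^2\le J<2\lambda^2$. By (2.3), $J\le N$. Put $h=N/J$ and $\varepsilon=\lambda/J\le1/2$.

Fix $t^*\ge t_0\ge\bar s$, and suppose that $\|x^\tau\|_\infty\le M$ for $t_0-\bar s\le\tau\le t^*$. Define
$$Y_j=\max\{\mu(a,t):\ t_0\le a\le t\le t^*,\ \ \#F(a,t)\le jh\},$$
so that $Y_0=0$. If $(j-1)h<\#F(a,t)\le jh$, there is a $b$ in $(a,t]$ with $\#F(b,t)=(j-1)h$. Lemma 3.1 applies with $Y=Y_j$ and $\#G\le h$. It follows that
$$Y_j\le Y_{j-1}+\varepsilon Y_j+\lambda\kappa\sqrt h\,M .$$
Since $(1-\varepsilon)^{-J}\le\exp(J\varepsilon+J\varepsilon^2)\le e^{\lambda+1}$, we obtain
$$Y_J\le\lambda\kappa\sqrt h\,M\sum_{j=1}^J(1-\varepsilon)^{-j}\le\lambda\kappa\sqrt h\,M\,\frac{e^{\lambda+1}}{\varepsilon}=e^{\lambda+1}\kappa\sqrt{JN}\,M .$$
If $F(t_0,t^*)$ contains every component, then $\|x^{t^*}\|_1\le Y_J$, and (2.3) gives
$$\|Bx^{t^*}\|_\infty\le\frac\lambda N\,Y_J\le\theta M,\qquad\theta=\frac{\sqrt2\,e}{4}<1. \tag{3.1}$$

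Given $t_0$, choose $t_1$ so that $F(t_0,t_1)$ contains every component. Let $M$ be the largest value of $\|x^\tau\|_\infty$ for $t_0-\bar s\le\tau\le t_1+\bar s$. Every step $\nu\ge t_1+\bar s$ has $t_1\le r(\nu)\le\nu$. By induction, using (3.1) with $t^*=r(\nu)$, each such step writes a value of modulus at most $\theta M$, and $M$ bounds all later iterates.

By Condition 1, $\limsup\|x^\nu\|_\infty\le\theta M$. Letting $t_0\to\infty$ shows that this finite upper limit is at most $\theta$ times itself. It is therefore zero. ∎

We turn to the construction of divergent processes for an arbitrary matrix $B$. As in [11], the aim is to arrange the signs of a state to suit a row of $B$. There is no room to store the required states, so we recompute them whenever they are needed, as in pebbling arguments [8]. The components are divided into layers, and lower layers serve as work space for higher ones. The difficulty is that values already written in a layer disturb the computation of the rest of that layer. Lemma 3.2 shows that this costs at most a factor of three.

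Put $A=|B|$ and $p=\lfloor(k-1)/2\rfloor\ge1$. Suppose that $p+1$ *base* registers hold states $y^0,\dots,y^p$, and that one further register is free for *scratch* use. Fix a partition of the components into sets $G_1,\dots,G_p$, and define
$$g=By^0,\qquad w_\ell=\tfrac12\bigl|\bigl(B(y^i-y^0)\bigr)_\ell\bigr|\quad\text{for }\ell\in G_i .$$
To *reset* component $\ell$ is to update it from $y^0$, which gives it the value $g_\ell$.

For a set $T$ of components, a *$T$-program* is a finite list of instructions of two kinds:

- save the current state in the scratch register;
- update a component in $T$ from the current state, a base register or the scratch register.

A program must save to the scratch register before it first reads that register. Its *length* is its number of updates. With the base registers fixed, a program acts on the current state as an affine map.

We say that $x'$ is *reachable from $x$ on $T$ at cost $\Lambda$* if it is a convex combination of images of $x$ under $T$-programs of length at most $\Lambda$. Because programs are affine, reachability is transitive, and costs add. The convex combinations are only a device of the proof, and the final process will run single programs.

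An $N$ by $N$ matrix $V$ is *available on $T$ at cost $\Lambda$* if there is an affine map $z$ such that $z(x)+V\xi$ is reachable from $x$ on $T$ at cost $\Lambda$, for every $x\in\mathbb R^N$ and every $\xi\in[-1,1]^N$. Put
$$\omega(V)=|BV|\,\mathbf 1 .$$
As $\xi$ ranges over $[-1,1]^N$, the number $(BV\xi)_m$ ranges over $[-\omega(V)_m,\,\omega(V)_m]$.

**Lemma 3.2.** *Let $V$ be available on $T$ at cost $\Lambda\ge N$, let $S$ be disjoint from $T$, and let $q\ge0$. Then there is a matrix $V'$, available on $T\cup S$ at cost $3N\Lambda$, with*
$$q^T\omega(V')\ge\tfrac13\,q^TAP_S\,\omega(V).$$

**Proof.**

We may assume that $n=\#S\ge1$. Put $W=P_S\operatorname{diag}(\omega(V))$. Starting from $x$, reset the components of $T\cup S$. The resulting state $x^\circ$ is an affine function of $x$. We work with states $x^\circ+\eta$, where $\eta$ is supported on $S$. Since $z$ is affine,
$$P_S\bigl(Bz(x^\circ+\eta)-g\bigr)=f+C\eta,$$
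where $f$ is an affine function of $x$ and the matrix $C$ does not depend on $x$. We use two moves, each of cost at most $\Lambda+N$.

For the first move, let $\xi\in[-1,1]^N$ and $m\in S$. Choose $\xi'\in[-1,1]^N$ with $(BV\xi')_m=(W\xi)_m$. Pass to $z(x^\circ+\eta)+V\xi'$, which alters only components in $T$. Then update $m$ from the current state and reset $T$. The net effect is to replace $\eta_m$ by $(f+C\eta+W\xi)_m$. Averaging over $m\in S$ gives the move
$$\eta\ \longmapsto\ \eta+\tfrac1n\,(f+C\eta+W\xi-\eta). \tag{3.2}$$

For the second move, pass to $z(x^\circ+\eta)$ and save it in the scratch register. Then update all of $S$ from that register and reset $T$. This gives
$$\eta\ \longmapsto\ f+C\eta. \tag{3.3}$$

Starting from $\eta=0$, apply (3.2) $i$ times with the same $\xi$. The result is $f_i+E_iW\xi$, where $f_i$ is affine in $x$ and independent of $\xi$, and
$$E_0=0,\qquad E_{i+1}=E_i+\tfrac1n\,(I+CE_i-E_i).$$
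One application of (3.3) then gives $f+Cf_i+CE_iW\xi$. Hence the matrices $E_iW$ for $i\le n$, and $CE_iW$ for $i<n$, are available on $T\cup S$ at cost $N+N(\Lambda+N)\le3N\Lambda$.

Summing the recurrence for $E_i$ yields
$$W=E_nW+\frac1n\sum_{i=0}^{n-1}E_iW-\frac1n\sum_{i=0}^{n-1}CE_iW .$$
The function $X\mapsto q^T\omega(X)$ is a seminorm, and its value at $W$ is $q^TAP_S\,\omega(V)$. The coefficients on the right have absolute sum three. One of the available matrices therefore has at least a third of this value. ∎

The matrix $P_S\operatorname{diag}(w)$ is available on $S$ at cost $N$. Indeed, each $\ell\in S\cap G_i$ may be updated from either $y^0$ or $y^i$, and the convex hull of the outcomes is a box with half-widths $w_\ell$. It follows that for disjoint sets $S_1,\dots,S_L$ and any $q\ge0$, some $V$ is available on their union at cost $(3N)^L$ and satisfies
$$q^T\omega(V)\ge3^{1-L}\,q^TAP_{S_L}AP_{S_{L-1}}\cdots AP_{S_1}w. \tag{3.4}$$
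The case $L=1$ was just shown. For the induction step, use the statement for $L-1$ with $q^TAP_{S_L}$ in place of $q^T$, and then apply Lemma 3.2.

We choose the layers at random, as in the color-coding method [1]. Define the matrix $A_L$ by
$$(A_L)_{\ell m}=\sum a_{\ell m_L}\,a_{m_Lm_{L-1}}\cdots a_{m_2m_1},$$
where the sum is over distinct indices $m_1,\dots,m_L$ with $m_1=m$. Place each component independently and uniformly in one of $S_1,\dots,S_L$. The expectation of $AP_{S_L}\cdots AP_{S_1}$ is then $L^{-L}A_L$. By (3.4), some $V$ is available at cost $(3N)^L$ with
$$q^T\omega(V)\ge3\,(3L)^{-L}\,q^TA_Lw. \tag{3.5}$$

We also need an inequality that goes back to Littlewood [10]. If a real matrix $X$ has at most $h$ nonzero rows, then
$$\max_{\xi\in[-1,1]^N}\|X\xi\|_1\ge(2h)^{-1/2}\sum_{\ell,m}|X_{\ell m}|. \tag{3.6}$$
To see this, note that the left side is the maximum of $\|X^T\sigma\|_1$ over sign vectors $\sigma$. For independent uniform signs, Khintchine's inequality with the constant of Szarek [13] states that $\mathbb E\,|\sigma^Ty|\ge\|y\|/\sqrt2$. Apply this to each column $y$ of $X$, and use $\|y\|\ge\|y\|_1/\sqrt h$.

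**Lemma 3.3.** *Let $B$ be $k$-convergent with $k\ge3$, and let $L\ge1$. Suppose that $q\ge0$ has $n\ge1$ nonzero components and that $q^TA_L\ge\gamma q^T$. Then*
$$\gamma<(3L)^L\,\lceil n/p\rceil^{1/2}.$$

**Proof.**

Put $h=\lceil n/p\rceil$, and suppose that $\gamma\ge(3L)^L\sqrt h$. Choose the partition so that each $G_i$ contains at most $h$ indices from the support of $q$. Define the seminorms
$$\Psi_i(y)=\tfrac12\sum_{\ell\in G_i}q_\ell\,|(By)_\ell|,\qquad\text{so that}\qquad q^Tw=\sum_{i=1}^p\Psi_i(y^i-y^0).$$
We describe a *round* that replaces the base states and increases $q^Tw$.

By (3.5), some $V$ with $q^T\omega(V)\ge3\sqrt h\,q^Tw$ is available at cost $(3N)^L$. Applying (3.6) to the matrices $P_{G_i}\operatorname{diag}(q)BV$ gives $\xi^1,\dots,\xi^p\in[-1,1]^N$ with
$$\sum_{i=1}^p\Psi_i(V\xi^i)\ge\frac{q^T\omega(V)}{2\sqrt{2h}}\ge\frac3{2\sqrt2}\,q^Tw. \tag{3.7}$$
Whatever the current state $x$ is, the convex function $y\mapsto\Psi_i(y-g)$ is at least $\Psi_i(V\xi^i)$ at one of the two points $z(x)\pm V\xi^i$. That point is a convex combination of outcomes of programs. Hence a single program of length at most $(3N)^L$ takes $x$ to a state $\tilde y^i$ with
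$$\Psi_i(\tilde y^i-g)\ge\Psi_i(V\xi^i).$$

Since $2p+1\le k$, there are $p$ spare registers besides the base registers. For $i=1,\dots,p$ in turn, run such a program with the $i$th spare register as scratch, and then save $\tilde y^i$ in that register. Finally reset all components, and save the resulting state $\tilde y^0=g$ in place of $y^0$. The states $\tilde y^0,\dots,\tilde y^p$ form the new base, and the registers of $y^1,\dots,y^p$ become spare. By (3.7), the round multiplies $q^Tw$ by at least $3/(2\sqrt2)>1$.

To start from a single vector, save $x^0$ as $y^1,\dots,y^p$, make one Jacobi sweep, and save $y^0=Bx^0$. Then $w=\frac12|B(I-B)x^0|$. Since $q^TA_L\ne0$, some row $\ell$ of $B$ with $q_\ell>0$ is nonzero. Since $I-B$ is nonsingular, we can choose $x^0$ so that $q^Tw>0$.

Now repeat the rounds indefinitely. Each round has at most $p(3N)^L+N$ steps and updates every component. It reads only states that occurred in that round or the preceding one, where the starting sweep counts as a round. Conditions 1–4 therefore hold. The base states are iterates and $q^Tw\to\infty$, so the process is unbounded. This contradicts $k$-convergence. ∎

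**Proof of Theorem 2.2(b).**

Let $B$ be $k$-convergent. Put $\lambda=\rho(A)$, $h=\lceil N/p\rceil$ and $L=\lceil\log_{16}(4h)\rceil$. Suppose that $\lambda\ge12L$.

We first bound the weight of short cycles. Since $e_m^TA_j\ge(A_j)_{mm}e_m^T$, Lemma 3.3 with $q=e_m$ gives
$$(A_j)_{mm}<(3j)^j\qquad\text{for all } m \text{ and all } j\ge1. \tag{3.8}$$

By the Perron–Frobenius theorem there is a nonzero $q\ge0$ with $q^TA=\lambda q^T$. On the support of $q$, consider the Markov chain that moves from $m$ to $\ell$ with probability $q_\ell a_{\ell m}/(\lambda q_m)$. Let $m_1=m,m_2,\dots$ be its path. The probability that $m_1,\dots,m_L$ are distinct is at most $(q^TA_L)_m/(\lambda^Lq_m)$.

If they are not distinct, there are $i,j\ge1$ with $i+j\le L$ such that $m_i,\dots,m_{i+j-1}$ are distinct and $m_{i+j}=m_i$. By (3.8), for given $i$ and $j$ this event has probability at most
$$(3j/\lambda)^j\le\Bigl(\frac j{4L}\Bigr)^j\le\frac jL\,4^{-j}.$$
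The sum over $i$ and $j$ is at most $\sum_{j\ge1}j4^{-j}=4/9$. Thus $m_1,\dots,m_L$ are distinct with probability greater than $1/2$. Since $4^L\ge2\sqrt h$, we get
$$q^TA_L\ge\tfrac12\lambda^Lq^T\ge\tfrac12\,4^L(3L)^Lq^T\ge(3L)^L\sqrt h\;q^T .$$
This contradicts Lemma 3.3.

Hence $\lambda<12L<12+3\log_2(4h)$. For $3\le k\le2N$ we have $k/4\le p\le N$, so $h\le2N/p\le8N/k$. This gives the stated bound. ∎

**Proof of Theorem 2.2(c).**

The upper bound follows from (b). Since $R(N,k)\ge1$, it is enough to prove the lower bound when $\zeta=\ln(N/k)$ exceeds a large absolute constant.

Let $N'$ be the power of two with $N/2<N'\le N$, and put $\lambda=\zeta/2-3\ln\zeta-2\ge2$. Since $\log_2(2k)\le2\sqrt k$,
$$\sqrt k+\log_2(2N')\le(3+\zeta/\ln2)\sqrt k\le2\zeta\sqrt k .$$
The left side of (2.3), with $N'$ in place of $N$, is thus at most $2e^{-2}\sqrt N\le\sqrt{N'}$. Part (a) gives a $k$-convergent matrix of order $N'$ with $\rho(|B|)=\lambda$.

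Border this matrix with zero rows and columns to reach order $N$. Updates of the added components write zero and do not affect the others. Deleting those updates from a process leaves a process with $k$ registers for the smaller matrix. The bordered matrix is therefore $k$-convergent, and for large $N/k$,
$$R(N,k)\ge\tfrac12\ln(N/k)-3\ln\ln(N/k)-2 .$$
This completes the proof of Theorem 2.2. ∎

## 4. Proof of Theorem 2.3.

We first show that $2N-1$ registers suffice. By Theorem 2.1, the condition $\rho(|B|)<1$ implies convergence. Suppose then that $B$ is $(2N-1)$-convergent and that $\rho(|B|)\ge1$. We use the $2N$ sign patterns of [11], but renew the stored states one at a time and let the current state stand in for one of them.

Write $b_{\ell m}=\epsilon_{\ell m}|b_{\ell m}|$ with $\epsilon_{\ell m}=\pm1$. A *signed index* is a pair $\alpha=(\ell,\sigma)$ with $\sigma=\pm1$. Its *pattern* is the set
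$$\Pi(\alpha)=\{(m,\sigma\epsilon_{\ell m}):1\le m\le N\}.$$
Draw an arc from $\alpha$ to each member of $\Pi(\alpha)$.

There is a path from $(1,+1)$ to $(1,-1)$. Otherwise $\epsilon_{1m}\epsilon_{m1}=1$ and $\epsilon_{1\ell}\epsilon_{\ell m}\epsilon_{m1}=1$ for all $\ell$ and $m$, so $\epsilon_{\ell m}=\epsilon_{1\ell}\epsilon_{1m}$. Then $B$ would be similar to $|B|$, contradicting $\rho(B)<1$. Reversing all signs gives a path back. We fix a closed walk through $(1,+1)$ and $(1,-1)$ in which consecutive vertices are distinct.

The process maintains a number $c_\alpha$ for each signed index. One signed index $\phi=(\ell,\sigma)$ is *held*, meaning that the current state has $x_\ell=\sigma c_\phi$. Every other signed index $\alpha=(\ell,\sigma)$ owns a register, whose content $y$ satisfies $(By)_\ell=\sigma c_\alpha$. To *write* $\alpha$ is to update component $\ell$ from this register.

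We may *renew* $\alpha=(\ell,\sigma)$ when $\phi\in\Pi(\alpha)$ or $\alpha=\phi$. First write every member of $\Pi(\alpha)$ other than $\phi$. The current state then satisfies
$$\sigma(Bx)_\ell=\sum_{m=1}^N|b_{\ell m}|\,c_{(m,\sigma\epsilon_{\ell m})}. \tag{4.1}$$
If $\alpha\ne\phi$, save this state in the register of $\alpha$. If $\alpha=\phi$, let $\psi$ be the next vertex of the walk. Since $\psi$ has just been written, we can make it the held index, give its register to $\phi$, and save the current state there. In either case $c_\alpha$ is replaced by the right side of (4.1), and the other entries of $c$ are unchanged.

In one *period* the held index goes once around the walk. At each vertex $\phi$ we renew every $\alpha\ne\phi$ with $\phi\in\Pi(\alpha)$, in a fixed order, and then renew $\phi$. Every pattern contains $(1,+1)$ or $(1,-1)$, so every signed index is renewed and every register is overwritten in each period. A renewal updates all components except possibly that of the held index, and that component was updated when the index became held. Thus Conditions 1–4 hold with $k=2N-1$.

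A period acts on $c$ by a fixed matrix $U$. Choose a nonzero $v\ge0$ with $|B|v=\rho(|B|)v$, and put $\hat v_{(\ell,\sigma)}=v_\ell$. By (4.1), renewals preserve the inequality $c\ge\hat v$. Hence $U^j\hat v\ge\hat v$ for all $j$.

It remains to start the process from one vector. Save $x^0$ in every register and make one Jacobi sweep. This sets up $c_{(\ell,\sigma)}=\sigma(Bx^0)_\ell$ for all signed indices. For any one $\alpha=(\ell,\sigma)$ we can vary this start. If $\alpha$ is not held, we save the current state in its register, and if it is held, we update component $\ell$ from the current state. The variation changes only $c_\alpha$, by the amount $\sigma(B(B-I)x^0)_\ell$. This amount is nonzero for a suitable $x^0$ whenever row $\ell$ of $B$ is nonzero.

By assumption both starts give convergent processes, so $U^jc\to0$ for both. Subtracting, we find that $U^je_\alpha\to0$ whenever $\alpha$ belongs to a nonzero row. But $\hat v$ is a combination of these unit vectors, since $v_\ell=0$ for a zero row. This contradicts $U^j\hat v\ge\hat v$ and proves the first assertion.

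We now let $B=(2I-\mathbf 1\mathbf 1^T)/N$ and $k=2N-2$. All entries of $|B|$ equal $1/N$, so $\rho(|B|)=1$. Call the vectors
$$\pi(\ell,\sigma)=\sigma(2e_\ell-\mathbf 1)$$
the *extreme states*. The vector $\pi(\ell,\sigma)$ has $\sigma$ in component $\ell$ and $-\sigma$ elsewhere. Since $N\ge3$, the $2N$ extreme states are distinct. For $\|y\|_\infty\le1$ and $\sigma=\pm1$,
$$(By)_\ell=\sigma\quad\text{if and only if}\quad y=\pi(\ell,\sigma). \tag{4.2}$$
We use the following consequence twice.

**Lemma 4.1.** *Suppose that all states have maximum norm at most 1. Suppose that step $\nu$ updates a component $m\ne\ell$, and that $x^{\nu+1}_j=-\sigma$ for every $j\ne\ell$. Then $x^{r(\nu)}$ is an extreme state, and some component equals $\sigma$ in $x^{r(\nu)}$ and $-\sigma$ in $x^\nu$. In particular $s(\nu)>0$.*

**Proof.**

By (4.2), $x^{r(\nu)}=\pi(m,-\sigma)$. For any $j$ other than $\ell$ and $m$, we have $x_j^{r(\nu)}=\sigma$ and $x_j^\nu=x_j^{\nu+1}=-\sigma$. ∎

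Suppose that some process satisfying Conditions 1–4 does not tend to zero. The quantity $\max_{t-\bar s\le\tau\le t}\|x^\tau\|_\infty$ is nonincreasing in $t$, and we scale $x^0$ so that its limit is 1. By Condition 1 there is a sequence of steps, tending to infinity, that write values with moduli tending to 1. By compactness and (4.2), there are times $t_i\to\infty$ at which the iterates converge to some $\pi(\ell,\sigma)$.

Let $\nu_i$ be the last step before time $t_i$ that updates a component other than $\ell$. Then $\nu_i\to\infty$ by Condition 1. Move the origin of time to $\nu_i$, and pass to a subsequence along which the states, updates and shifts converge at every integer time. The limit is a process indexed by all the integers, for which we keep the same notation. It satisfies (2.2) and $\|x^t\|_\infty\le1$. It also satisfies Condition 4, because $K(t)$ depends on only $\bar s+1$ shifts.

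We claim that in the limit process every extreme state occurs at arbitrarily early times. Lemma 4.1 applies to step 0, so some component $j$ takes both values $+1$ and $-1$. If $x_j^{t+1}=\pm1$, then either component $j$ was not updated at step $t$, or by (4.2) it has the same value in $x^{r(t)}$. In either case it had that value at an earlier time. Hence it takes both values at arbitrarily early times.

Both values are therefore written in component $j$ at arbitrarily early steps. By (4.2), the opposite vectors $\pi(j,+1)$ and $\pi(j,-1)$ occur at arbitrarily early times. Then every component takes both values at arbitrarily early times, and the same reasoning proves the claim.

Choose a time $t_0$ after which all $2N$ extreme states occur. Take an occurrence of some $\pi(\ell',\sigma')$ before $t_0$, and apply Lemma 4.1 to the last preceding step $\nu$ that updates a component other than $\ell'$. With $t=r(\nu)$ we have
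$$t<t_0,\qquad t\in K(t),\qquad x^t=\pi(\ell,\sigma)\ \text{ for some }(\ell,\sigma).$$

Call a signed index $\alpha$ *missing* if $\pi(\alpha)$ is not among the states indexed by $K(t)$. By Condition 4 at least two signed indices are missing, and $(\ell,\sigma)$ is not one of them.

Let $\alpha=(m,\delta)$ be missing, and let $t_\alpha$ be the first time after $t$ at which $\pi(\alpha)$ occurs. A step in $[t,t_\alpha)$ reads a state indexed by $K(t)$ or by $[t,t_\alpha)$, so it does not read $\pi(\alpha)$. By (4.2), no such step writes $\delta$ in component $m$. Since $x_m^{t_\alpha}=\delta$, that component is not updated at all during these steps, and
$$x_m^\tau=\delta\qquad\text{for }t\le\tau\le t_\alpha. \tag{4.3}$$
Taking $\tau=t$ and using $\alpha\ne(\ell,\sigma)$, we get $m\ne\ell$ and $\delta=-\sigma$.

There are thus two missing indices $\alpha=(m,-\sigma)$ and $\beta=(m',-\sigma)$ with $m\ne m'$, and we may suppose that $t_\alpha<t_\beta$. By (4.3) applied to $\beta$, component $m'$ equals $-\sigma$ at time $t_\alpha$. But the state at that time is $\pi(m,-\sigma)$, whose component $m'$ equals $\sigma$. This contradiction completes the proof of Theorem 2.3. ∎

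## 5. Conclusions and Discussion.

Limiting the number of retained states does enlarge the class of convergent matrices, which Condition 3 alone does not. Measured by $\rho(|B|)$, however, the gain is only logarithmic once three states may be retained.

For fixed $k$, the divergent processes of Section 3 have rounds of length $N^{O(\log N)}$. Rounds of nearly this length cannot be avoided, as a second use of Lemma 3.1 shows.

**Proposition 5.1.** *Let $N$ be a power of two, let $B=(\lambda/N)H$ with $H$ a Hadamard matrix and $\lambda\ge2$, and let $\kappa=\sqrt k+\log_2(2N)$. Let $Q$ and $J$ be positive integers with $3\lambda^{J+1}\kappa\sqrt{Q/N}<1$. If a process satisfies Conditions 1–4 and updates every component in every $Q^J$ consecutive steps, then it converges.*

**Proof.**

Take $t_0$, $t^*$ and $M$ as in the proof of Theorem 2.2(a). Now let $Y_j$ be the maximum of $\mu(a,t)$ over $t_0\le a\le t\le t^*$ with $t-a\le Q^j$. Then $Y_0\le M$.

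Cut such an interval into at most $Q$ intervals $[a_i,a_{i+1}]$ of length at most $Q^{j-1}$. Apply Lemma 3.1 to $a_i<a_{i+1}\le t$ with $Y=Y_{j-1}$. The sets $G$ are disjoint, so summation gives
$$Y_j\le\lambda Y_{j-1}+\lambda\kappa\sqrt{QN}\,M .$$
Hence $Y_J\le3\lambda^J\kappa\sqrt{QN}\,M$. For $t^*\ge t_0+Q^J$ this yields (3.1) with $\theta=3\lambda^{J+1}\kappa\sqrt{Q/N}$, and the proof ends as before. ∎

For fixed $k$, $\lambda=O(\log N)$ and large $N$, we may take $Q=\lceil\sqrt N\,\rceil$ and $J=\lfloor\ln N/(5\ln\ln N)\rfloor$. Every nonconvergent process for such a matrix must therefore leave some component untouched for $N^{\Omega(\log N/\log\log N)}$ consecutive steps.

Theorem 2.2(b) does not cover $k=1$ or $k=2$, and we do not know whether $R(N,k)$ is logarithmic in those cases. For $k=0$ it is not. Take $B=\theta(I-\mathbf 1\mathbf 1^T)$ with $0<\theta<1$. Each update from the current state is an orthogonal projection for the inner product defined by the positive definite matrix $I-B$. In finite dimensions, a product of finitely many orthogonal projections, each repeated infinitely often, converges to the projection onto the intersection of their ranges [2]. Here that intersection is $\{0\}$, so $R(N,0)\ge N-1$.

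Two further questions remain. For fixed $k\ge3$, our bounds place $R(N,k)/\ln N$ asymptotically between $1/2$ and $3/\ln2$, and we have not determined whether it has a limit. Also, the example in Theorem 2.3 has $\rho(|B|)$ exactly equal to 1. Our theorems show that the least $k$ with $R(N,k)=1$ is of order $N$, but it may be smaller than $2N-1$.
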